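\documentclass[9pt,technote,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\textit{\alph*)}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathrm{D}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}

\title{The Exact Limits of First-Order Hybrid Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid averaging infers the stability of a limit cycle from an averaged vector field and a reset map. For smooth single-mode systems, we determine exactly when these data force every system sharing them to have a unique one-stride periodic orbit within $O(\eps)$ of the averaged one, and force that orbit to be exponentially stable. Whenever our algebraic test fails, we construct a zero-mean perturbation of the flow that produces an unstable orbit there. The test always fails if the linearized reset has a Jordan block of size three or more on the unit circle. It can be passed with blocks of size two, such as the shear of ballistic flight. When the reset Jacobian may vary with the state, deciding the test is complete for the universal theory of the reals. It is coNP-hard even for the averaged field $-x$ and a quadratic reset tangent to the identity.
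\end{abstract}

\section{Introduction}

Hybrid averaging has supplied stability proofs for legged gaits whose stance dynamics cannot be integrated in closed form \cite{DBK18,DK18,RMK}. The method, introduced by De, Burden and Koditschek \cite{DBK}, replaces a weakly forced flow by its average over a stride, keeps the reset, and reads stability from the resulting return map.\footnote{Our numbered references to this work, and our comments on its statements, concern the 2016 arXiv version.} Their theory requires the leading term $S_0$ of the reset Jacobian to be independent of the state, invertible, and semisimple at the eigenvalue $1$. Their explicit stability test also requires it to be orthogonal. Simple mechanisms violate these hypotheses: a body that rotates freely in flight is reset by a shear whose size depends on the height of the hop. We ask how far the hypotheses can be relaxed by \emph{any} theorem that uses the same information.

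Without a reset the answer is classical: the averaged field should have a Hurwitz linearization \cite[Ch.~4.1]{GH}. A reset gives the discarded $O(\eps^2)$ terms two ways to overturn a contraction of order $\eps$. First, a Jordan block can amplify them. Second, they displace the orbit by $O(\eps)$ along the directions that the linearized reset fixes, and this changes a state-dependent Jacobian by $O(\eps)$. We give a test that accounts for both effects, and a counterexample for every averaged system that fails it.

\subsection{Relation to Earlier Averaging Theory}

The conditions in \cite{DBK,DBK18}, and their relaxation in \cite{RMK}, are offered as sufficient conditions. A separate line of hybrid averaging \cite{TN,AP} establishes practical stability of sets, rather than the existence of a stable orbit.

For smooth systems, the question of when a truncated matrix series decides stability goes back to the $k$-hyperbolicity of Murdock and Robinson \cite{MR}. C\^andido and Novaes \cite{CN} give criteria at any order when the unperturbed map has a manifold of fixed points and its remaining unit-modulus multipliers are simple and different from $1$. Burke and Overton \cite{BO} ask when $J+\eps B+O(\eps^2)$ is stable for \emph{some} remainder, and answer this for nonderogatory eigenvalues. We need stability for \emph{every} remainder, with arbitrary Jordan structure, and our use of Puiseux series follows theirs. The sufficiency half of our matrix lemma is standard perturbation theory, and conditions of a similar shape are familiar in the theory of synchronization \cite{Nagaev}. To our knowledge, the necessity half, the treatment of nonlinear resets, and the complexity classification are new.

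\subsection{Contributions and Organization}

Sec.~\ref{sec:main} proves the necessary and sufficient condition (Thm.~\ref{thm:main}) for $C^\infty$ single-mode systems, with no structural hypothesis on the reset. It then proves a computational lower bound (Thm.~\ref{thm:hard}): unless $\mathrm P=\mathrm{NP}$, no polynomial-time test is exact once $S_0$ may vary with the state. Sec.~\ref{sec:app} applies the condition to a hopper with a pitching body, which lies outside the theory of \cite{DBK}. Sec.~\ref{sec:concl} gives examples that delimit the results, including a planar counterexample to \cite[Thm.~1]{DBK} as stated.

\section{Conclusive Averaging in Single-Mode Hybrid Systems}
\label{sec:main}

We first say what it means for averaged data to prove stability (Def.~\ref{def:conclusive}) and state the test (Def.~\ref{def:adm}). Lemma~\ref{lem:disc} shows that the test characterizes the matrix families that are stable for every second-order remainder. Lemma~\ref{lem:real} shows that averaging can conceal any such remainder in the flow, together with any second-order drift. Thm.~\ref{thm:main} combines the two. Three routine calculations are deferred to the Appendix.

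Throughout, smooth means $C^\infty$, $\rho$ denotes the spectral radius, and a matrix is Hurwitz if all its eigenvalues have negative real part.

\subsection{Averaged Models and Their Realizations}

As in \cite[Sec.~II]{DBK}, we use the phase as the independent variable and absorb any variation of the flow time into the reset. After scaling the period to $1$ and moving the averaged fixed point to the origin of $\R^n$, the system is
\begin{equation}
\frac{dx}{d\theta}=\eps f(\theta,x,\eps)\quad(0\le\theta\le1),\qquad (1,x)\mapsto(0,R_\eps(x)).
\label{eq:sys}
\end{equation}
Let $\Phi_\eps$ be the flow from $\theta=0$ to $\theta=1$. The return map is $P_\eps=R_\eps\circ\Phi_\eps$. The \emph{multipliers} of a fixed point are the eigenvalues of $\D P_\eps$ there, and we call the fixed point \emph{stable} if they all lie in the open unit disc.

\begin{definition}[averaged model and realization]
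An \emph{averaged model} is a pair $(\bar f,R)$, smooth near $x=0$, $\eps=0$, with $\bar f(0)=0$ and $R_\eps(0)=0$ for all $\eps$. A \emph{realization} of it is a system \eqref{eq:sys} with this reset and with a smooth $f$ satisfying $\int_0^1f(\theta,x,0)\,d\theta=\bar f(x)$. The realization is \emph{exact} if $\int_0^1f(\theta,x,\eps)\,d\theta=\bar f(x)$ for every $\eps$.
\end{definition}

\begin{definition}[conclusive model]
\label{def:conclusive}
An averaged model is \emph{conclusive} if the following holds for every realization and every sufficiently large $C$: for all sufficiently small $\eps>0$, the map $P_\eps$ has exactly one fixed point in the ball $|x|\le C\eps$, and this fixed point is stable.
\end{definition}

Any correct theorem that draws this conclusion from hypotheses on $(\bar f,R)$ alone can therefore apply only to conclusive models. The relevant data turn out to be
\begin{equation}
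S:=\D R_0(0),\qquad S_1:=\partial_\eps\D R_\eps(0)\big|_{\eps=0},\qquad A:=S_1+S\,\D\bar f(0),\qquad Q:=\D^2R_0(0).
\end{equation}
We also write
\begin{equation}
\U:=\ker(S-I)\subset\R^n,\qquad A_u:=A+Q(u,\cdot).
\end{equation}
The averaged return map has Jacobian $S+\eps A+O(\eps^2)$ at the origin. The constancy hypothesis of \cite{DBK} implies $Q=0$.

\begin{definition}[admissible pair]
\label{def:adm}
Let $S,B\in\R^{n\times n}$. For an eigenvalue $\lambda$ of $S$, let $V_\lambda\subset\C^n$ be its generalized eigenspace and $\Pi_\lambda$ its spectral projection. When $|\lambda|=1$, define operators $N$ and $W$ on $V_\lambda$ by
\[
S|_{V_\lambda}=\lambda(I+N),\qquad \Pi_\lambda B|_{V_\lambda}=\lambda(I+N)W.
\]
The pair $(S,B)$ is \emph{admissible} if $\rho(S)\le1$ and, for each eigenvalue with $|\lambda|=1$:
\begin{enumerate}[label=(\roman*)]
\item $N^2=0$, so that $V_\lambda$ has linear coordinates $(q,p,z)$ in which $N(q,p,z)=(p,0,0)$;
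\item in these coordinates, $K:=-W_{pq}$ is diagonalizable and has positive real eigenvalues;
\item $H:=W_{zz}+W_{zq}K^{-1}W_{pz}$ is Hurwitz;
\item for each eigenvalue $\kappa$ of $K$, with spectral projection $\Lambda_\kappa$, the following operator is Hurwitz:
\[
G_\kappa:=\Lambda_\kappa\big(W_{qq}+W_{pp}-\kappa^{-1}W_{pz}W_{zq}\big)\big|_{\ker(K-\kappa I)}.
\]
\end{enumerate}
Here $W_{pq}$ is the block in row $p$ and column $q$, and conditions on empty blocks are vacuous.
\end{definition}

One may read $K$ as a stiffness, $-G_\kappa$ as the damping of its modes, and $H$ as the dynamics of the remaining slow variables. The proofs below hold in any coordinates satisfying (i), so admissibility does not depend on that choice.

\begin{remark}[Relation to the orthogonal and classical cases]
If $N=0$, the conditions reduce to ``$W$ is Hurwitz.'' If $S$ is orthogonal, $(S,A)$ is therefore admissible exactly when the compression of $S^TS_1+\D\bar f(0)$ to each eigenspace of $S$ is Hurwitz. This holds when that matrix has negative definite symmetric part, which is the test of \cite[Cor.~1]{DBK}.\footnote{The matrix is printed there with $S_0S_1$, while the proof uses $S_0^{-1}S_1$.} For $R_\eps=\mathrm{id}$ we obtain the classical condition.
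\end{remark}

\subsection{Stability for Every Remainder}

\begin{lemma}[Multipliers under an unknown remainder]
\label{lem:disc}
Let $M(\eps)=S+\eps B+O(\eps^2)$ be a smooth family of real matrices.
\begin{enumerate}
\item If $(S,B)$ is admissible, then $\rho(M(\eps))<1$ for all small $\eps>0$.
\item Otherwise, there is a smooth real family $E(\eps)$ with $\rho\big(M(\eps)(I+\eps^2E(\eps))\big)>1$ for all small $\eps>0$.
\end{enumerate}
\end{lemma}

We deduce this from its counterpart for logarithms.

\begin{lemma}[Exponents under an unknown remainder]
\label{lem:cts}
Let $N,L$ be square matrices over $\F=\R$ or $\C$, with $N$ nilpotent. Consider conditions (i)--(iv) of Def.~\ref{def:adm}, in coordinates over $\F$, with $L$ in place of $W$.
\begin{enumerate}
\item If they hold, every family $X=N+\eps L+O(\eps^2)$ is Hurwitz for all small $\eps>0$.
\item Otherwise, there is a matrix $E$ over $\F$ such that $X_E:=N+\eps L+\eps^2E$ has an eigenvalue with positive real part for all small $\eps>0$.
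\end{enumerate}
\end{lemma}

\begin{proof}
When (i) holds, put $t=\sqrt\eps$ and $\Delta=\operatorname{diag}(I,tI,I)$. Then $Y:=t^{-1}\Delta^{-1}X\Delta=Y_0+tY_1+O(t^2)$, where
\begin{equation}
Y_0=\mat{0&I&0\\-K&0&L_{pz}\\0&0&0},\qquad
Y_1=\mat{L_{qq}&0&L_{qz}\\0&L_{pp}&0\\L_{zq}&0&L_{zz}}.
\label{eq:Y}
\end{equation}
When (ii) also holds, Appendix~\ref{app:eig} shows that the eigenvalues of $X$ are
\begin{equation}
\eps h+o(\eps)\quad(h\in\operatorname{spec}H),\qquad
\pm i\sqrt{\eps\kappa}+\tfrac12\eps g+o(\eps)\quad(g\in\operatorname{spec}G_\kappa).
\label{eq:eigs}
\end{equation}
This proves a). For b), suppose that no such $E$ exists. We derive (i)--(iv) in four steps.

\emph{Step 1: the form of the eigenvalues.}
Fix $E$. Each eigenvalue of $X_E$ is a convergent Puiseux series $\mu=\sum_s c_s\eps^s$, whose exponents are positive multiples of $1/r$ for some integer $r$. Its conjugates $\sum_s c_se^{2\pi isl}\eps^s$, $0\le l<r$, are eigenvalues too \cite[Sec.~II.1]{Kato}. The real part of such a series has constant sign for small $\eps>0$, so by supposition it is nonpositive. The same is true with $E+CI$ in place of $E$, for every real $C$. Hence $\re\mu$ contains a nonzero term of exponent less than $2$.

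Let $s$ be the least exponent at which some conjugate of $\mu$ has a coefficient with nonzero real part, so that $0<s<2$. The numbers $\re(c_se^{2\pi isl})$ are nonpositive and not all zero. Their sum over $l$ would vanish if $s$ were not an integer. Thus $s=1$ and $\re c_1<0$. At an exponent below $1$ all conjugate coefficients are imaginary, which forces them to vanish unless the exponent is $1/2$. The eigenvalues of $X_E$, listed with multiplicity, therefore satisfy
\begin{equation}
\mu_j=ia_j\sqrt\eps+b_j\eps+o(\eps),\qquad a_j\in\R,\quad \re b_j<0.
\label{eq:form}
\end{equation}
Taking the trace gives $\sum_jb_j=\tr L$. Consequently
\begin{equation}
\re(b_j^2)\le(\re b_j)^2\le(\re\tr L)^2,
\label{eq:bbound}
\end{equation}
and this bound does not depend on $E$.

\emph{Step 2: condition (i).}
By \eqref{eq:form}, $\re\tr X_E^3=-3\eps^2\sum_ja_j^2\re b_j+o(\eps^2)$. So the coefficient of $\eps^2$ in the polynomial $\tr X_E^3$ has nonnegative real part. That coefficient is $3\tr(N^2E)+3\tr(NL^2)$. Taking $E=-C(N^2)^*$ with $C$ large gives a contradiction unless $N^2=0$.

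\emph{Step 3: condition (ii).}
Let the only nonzero block of $E$ be $E_{pq}=Z$. Its effect on $Y$ is to add exactly $t^2E$. The eigenvalues of $Y$ are $ia_j+b_jt+o(t)$, so the $ia_j$ are the eigenvalues of $Y_0$ and do not depend on $Z$. The matrix $Y_0$ is block triangular, with diagonal blocks $0$ and
\[
J:=\mat{0&I\\-K&0},\qquad J^2=-\operatorname{diag}(K,K).
\]
It follows that the eigenvalues of $K$ are real and nonnegative.

Let $m(s)=\prod(s+\kappa)$, the product running over the distinct positive eigenvalues of $K$, and put
\[
\psi(\nu)=\nu\,m(\nu^2),\qquad \chi(s)=s\,m(s)^2,\qquad\text{so that}\quad\psi(\nu)^2=\chi(\nu^2).
\]
The polynomial $\psi$ vanishes at every $ia_j$, and therefore
\[
\tr\psi(Y)^2=t^2\sum_j\psi'(ia_j)^2\,b_j^2+o(t^2).
\]
Since $\psi$ is real and odd, each $\psi'(ia_j)$ is real. By \eqref{eq:bbound}, the real part of the coefficient of $t^2$ is bounded above uniformly in $Z$.

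On the other hand, this coefficient equals its value at $Z=0$ plus $\tr\big((\psi^2)'(Y_0)E\big)$. The $qp$ block of $(\psi^2)'(Y_0)$ is that of $2J\chi'(J^2)$, namely $2\chi'(-K)$. The added term is thus $2\tr(\chi'(-K)Z)$. Taking $Z=C\chi'(-K)^*$ with $C$ large shows that
\[
\chi'(-K)=0.
\]
Now $\chi'(0)=m(0)^2\ne0$, so $K$ is invertible. For each positive eigenvalue $\kappa$, the number $-\kappa$ is a double root of $\chi$ and hence a simple root of $\chi'$. The minimal polynomial of $-K$ divides $\chi'$, so $K$ is diagonalizable.

\emph{Step 4: conditions (iii) and (iv).}
Formula \eqref{eq:eigs} now applies. Comparing it with \eqref{eq:form} shows that $H$ and every $G_\kappa$ are Hurwitz. All the matrices $E$ used above have entries in $\F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
If $\rho(S)>1$, take $E=0$. Assume then that $\rho(S)\le1$. By Appendix~\ref{app:log}, a smooth real similarity splits $M(\eps)$ into blocks $M_\lambda(\eps)$ acting on the spaces $V_\lambda$, and for $|\lambda|=1$,
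\begin{equation}
M_\lambda(\eps)=\lambda\exp\big(\widehat N+\eps L+O(\eps^2)\big),\qquad \widehat N=\log(I+N).
\label{eq:log}
\end{equation}
The same appendix shows that $(\widehat N,L)$ satisfies (i)--(iv) if and only if $(N,W)$ does. Blocks with $|\lambda|<1$ keep their spectrum inside the unit disc, so a) follows from Lemma~\ref{lem:cts}a).

Suppose the conditions fail at $\lambda$. Take the matrix $E_0$ supplied by Lemma~\ref{lem:cts}b), with $\F=\R$ if $\lambda=\pm1$ and $\F=\C$ otherwise. Replace $M_\lambda$ by $\lambda\exp(\widehat N+\eps L+\eps^2E_0)$, and make the conjugate replacement on $V_{\bar\lambda}$ if $\lambda$ is not real. The new family is real and has spectral radius greater than $1$ for small $\eps>0$. We have altered only invertible blocks, each by a smooth $O(\eps^2)$ term. The new family therefore has the form $M(\eps)(I+\eps^2E(\eps))$.
\end{proof}

\subsection{The Exact Averaging Theorem}

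The flow of any realization can be written with a smooth remainder $h$ as
\begin{equation}
\Phi_\eps(x)=x+\eps\bar f(x)+\eps^2h(x,\eps).
\label{eq:flow}
\end{equation}
The next lemma says that $\bar f$ places no constraint on the value or derivative of $h$. It uses the classical device of generating a Lie bracket with two oscillations \cite{KJ}.

\begin{lemma}[What the average conceals]
\label{lem:real}
Let $\xi(\eps),d^\sharp(\eps)\in\R^n$ and $E^\sharp(\eps)\in\R^{n\times n}$ be smooth, with $\xi(0)=0$. Every averaged model has an exact realization such that, for small $\eps$,
\begin{equation}
h(\xi(\eps),\eps)=d^\sharp(\eps),\qquad \D_xh(\xi(\eps),\eps)=E^\sharp(\eps).
\label{eq:match}
\end{equation}
\end{lemma}

\begin{proof}
For parameters $d\in\R^n$ and $E\in\R^{n\times n}$, let $g(x)=\int_0^{x_1}\big(d+E(s,x_2,\dots,x_n)^T\big)\,ds$ and
\begin{equation}
f=\bar f(x)+\alpha(\theta)g(x)+\beta(\theta)e_1,\qquad
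\alpha=2\sin2\pi\theta-4\sin4\pi\theta,\quad \beta=2\pi\cos2\pi\theta.
\label{eq:ripple}
\end{equation}
This field has mean $\bar f$ for every $(d,E)$. The remainder $h$ is jointly smooth in $(x,\eps,d,E)$, and by Appendix~\ref{app:flow},
\begin{equation}
h(x,0)=\tfrac12\D\bar f(x)\bar f(x)+d+Ex.
\label{eq:h0}
\end{equation}
At $\eps=0$, equations \eqref{eq:match} thus read $d=d^\sharp(0)$ and $\frac12\D\bar f(0)^2+E=E^\sharp(0)$. Their Jacobian in $(d,E)$ is the identity. The implicit function theorem gives smooth solutions $d(\eps),E(\eps)$, which we substitute into \eqref{eq:ripple}.
\end{proof}

\begin{thm}[Exact reach of hybrid averaging]
\label{thm:main}
A smooth averaged model is conclusive if and only if $(S,A_u)$ is admissible for every $u\in\ker(S-I)$.

If $(S,A_u)$ is inadmissible for such a $u$, then some exact realization has, for all small $\eps>0$, a fixed point $\eps u+O(\eps^2)$ with a multiplier of modulus greater than $1$.
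\end{thm}

\begin{proof}
\emph{Necessity.}
Let $u\in\U$ with $(S,A_u)$ inadmissible, and put
\begin{align*}
\xi(\eps)&:=R_\eps(\eps u)=\eps u+O(\eps^2),\\
M(\eps)&:=\D R_\eps(\eps u)\big(I+\eps\D\bar f(\xi)\big)=S+\eps A_u+O(\eps^2).
\end{align*}
Take $E(\eps)$ from Lemma~\ref{lem:disc}b), and apply Lemma~\ref{lem:real} with
\[
d^\sharp=\eps^{-2}\big(\eps u-\xi-\eps\bar f(\xi)\big),\qquad E^\sharp=\big(I+\eps\D\bar f(\xi)\big)E(\eps).
\]
The function $d^\sharp$ is smooth because $\xi-\eps u$ and $\eps\bar f(\xi)$ are smooth and $O(\eps^2)$. The resulting realization has $\Phi_\eps(\xi)=\eps u$. Hence $P_\eps(\xi)=\xi$ and $\D P_\eps(\xi)=M(I+\eps^2E)$, which has spectral radius greater than $1$.

\emph{Reduction of the fixed-point equation.}
Consider any realization and let $d=h(0,0)$. By \eqref{eq:flow},
\begin{equation}
\eps^{-1}P_\eps(\eps u)=Su+\eps\big(Au+\tfrac12Q(u,u)+Sd\big)+O(\eps^2),
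\label{eq:scaled}
\end{equation}
smoothly on bounded sets of $u\in\R^n$. Let $\Pi^\perp$ be the orthogonal projection onto $\ran(S-I)^\perp$, so that $\Pi^\perp S=\Pi^\perp$. Adapting the rescaling in \cite[Lemma~2]{DBK}, define
\[
\zeta(u,\eps):=\big(I-\Pi^\perp+\eps^{-1}\Pi^\perp\big)\big(\eps^{-1}P_\eps(\eps u)-u\big).
\]
For $\eps>0$ its zeros correspond to the fixed points $\eps u$ of $P_\eps$. It extends smoothly to $\eps=0$, where
\[
\zeta(u,0)=(S-I)u+\Pi^\perp\big(Au+\tfrac12Q(u,u)+d\big).
\]
The zeros of this limit are the points $u\in\U$ with $\Gamma(u)=-\Pi^\perp d$, where
\begin{equation}
\Gamma:\U\to\ran(S-I)^\perp,\qquad \Gamma(u):=\Pi^\perp\big(Au+\tfrac12Q(u,u)\big)
\label{eq:Gamma}
\end{equation}
maps between spaces of equal dimension. Such a zero is nondegenerate exactly when $\D\Gamma(u)=\Pi^\perp A_u|_\U$ is injective.

\emph{Sufficiency.}
Suppose $(S,A_u)$ is admissible for every $u\in\U$. We claim that $\Gamma$ is a bijection with everywhere invertible derivative. This is trivial if $\U=\{0\}$. Otherwise, use Def.~\ref{def:adm} at $\lambda=1$, and let $v=(q,0,z)\in\U$ satisfy $\D\Gamma(u)v=0$. Then $A_uv\in\ran(S-I)$, so $Wv\in\ran N$. The $p$ and $z$ components of $Wv$ therefore vanish:
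\[
-Kq+W_{pz}z=0,\qquad W_{zq}q+W_{zz}z=0.
\]
Eliminating $q$ gives $Hz=0$, and hence $v=0$. Since $\Gamma$ is quadratic,
\[
\Gamma(u)-\Gamma(u')=\D\Gamma\big(\tfrac{u+u'}2\big)(u-u'),
\]
so $\Gamma$ is injective. (This is the familiar midpoint proof of Wang's theorem \cite{Wang}.) By the theorem of Bia{\l}ynicki-Birula and Rosenlicht \cite{BR}, every injective polynomial map $\R^m\to\R^m$ is surjective. This proves the claim.

Thus $\zeta(\cdot,0)$ has exactly one zero $u_0$, and it is nondegenerate. Fix $C>|u_0|$. By the implicit function theorem and compactness, for small $\eps$ the map $\zeta(\cdot,\eps)$ has exactly one zero $u(\eps)$ in $|u|\le C$, and $u(\eps)$ is smooth. By \eqref{eq:scaled}, $\D P_\eps(\eps u(\eps))=S+\eps A_{u_0}+O(\eps^2)$. Lemma~\ref{lem:disc}a) shows that this fixed point is stable.
\end{proof}

\begin{corollary}[Resets that averaging can handle]
A real matrix $S$ is the linearized reset $\D R_0(0)$ of some conclusive model if and only if $\rho(S)\le1$ and all its Jordan blocks on the unit circle have size at most two.
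\end{corollary}

\begin{proof}
Necessity is part of admissibility. Conversely, take $R_\eps(x)=Sx$. Let $\bar f$ be the linear map that acts as $(q,p,z)\mapsto(0,-q-p,-z)$ on each $V_\lambda$ with $|\lambda|=1$, and as zero on the others. It is real if the coordinates are chosen compatibly with conjugation. Then $Q=0$, $K=I$, $H=-I$ and $G_1=-I$.
\end{proof}

For a class of resets that includes all those of \cite{DBK}, dropping the uniqueness requirement from Def.~\ref{def:conclusive} would gain nothing.

\begin{corollary}[No stable orbit nearby]
\label{cor:none}
Suppose $Q(u,u)\in\ran(S-I)$ for all $u\in\U$, as is the case when $\D R_0$ is constant. If the model is not conclusive, it has an exact realization with the following property: for each $C$ and all small $\eps>0$, $P_\eps$ has no stable fixed point in $|x|\le C\eps$.
\end{corollary}

\begin{proof}
The map \eqref{eq:Gamma} is now linear. If it is invertible, the argument above shows that every realization has just one fixed point in a large ball $|x|\le C\eps$. The unstable fixed point of Thm.~\ref{thm:main} is then the only one. If $\Gamma$ is singular, use Lemma~\ref{lem:real} to choose $d$ with $-\Pi^\perp d\notin\ran\Gamma$. Then $\zeta(\cdot,0)$ has no zero, and by compactness the ball contains no fixed point for small $\eps$.
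\end{proof}

\subsection{Complexity of State-Dependent Reset Jacobians}

When $\D R_0$ is constant, Thm.~\ref{thm:main} calls for a single application of Def.~\ref{def:adm}. In general it quantifies over a subspace, and we now show that the resulting difficulty is intrinsic. The class $\exists\R$ consists of the problems that reduce in polynomial time to the truth of an existential sentence over the reals. The class $\forall\R$ consists of their complements and contains coNP. Related hardness results concern the stability of matrix polytopes \cite{GO} and the hyperbolicity of polynomials \cite{BDJ}.

\begin{thm}[Lower bound for exact tests]
\label{thm:hard}
\leavevmode
\begin{enumerate}
\item Deciding from rational $(S,A,Q)$ whether a model is conclusive is $\forall\R$-complete.
\item The problem is coNP-hard already for $\bar f(x)=-x$ and $R_\eps(x)=x+\frac12Q(x,x)$, with integer coefficients of polynomial magnitude. It remains so under the promise that one of the following holds:
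\begin{itemize}
\item the model is conclusive, and in every realization all multipliers of the fixed point have modulus $1-\eps+o(\eps)$;
\item some exact realization has, for small $\eps>0$, a fixed point of size $O(\eps)$ with a multiplier of modulus greater than $1+\eps$.
\end{itemize}
\end{enumerate}
\end{thm}

The models in b) satisfy every hypothesis of \cite[Cor.~1]{DBK} except the constancy of $S_0$.

\begin{proof}
Let $\Omega(v)=\Omega_0+T(v)$ be a square matrix with $T$ linear in $v\in\R^m$. On states $x=(v,y)$ define
\[
\bar f(v,y)=(-v,\ \Omega_0y),\qquad R_\eps(v,y)=(v,\ y+T(v)y).
\]
Then $S=I$, and $A_{(v,y)}$ is block triangular with diagonal blocks $-I$ and $\Omega(v)$. By Thm.~\ref{thm:main}, this model is conclusive exactly when $\Omega(v)$ is Hurwitz for every $v$.

\emph{Hardness in a).}
It is $\exists\R$-complete to decide whether rational quadratics $c_j+b_j^Tv+v^TC_jv$ have a common real zero \cite{SS}. Define a linear map $F(v)$, affine in $v$, by
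\[
F(v)(w_0,w)=\Big(w-w_0v,\ \big(c_jw_0+b_j^Tw+v^TC_jw\big)_j\Big),
\qquad\text{and set}\qquad
\Omega(v)=\mat{0&-F(v)^T\\F(v)&-I}.
\]
The kernel of $F(v)$ is nontrivial exactly when $v$ is a common zero. The symmetric part of $\Omega(v)$ is $\operatorname{diag}(0,-I)$, so no eigenvalue has positive real part. An eigenvector for an imaginary eigenvalue must have vanishing second component, and its first component then lies in $\ker F(v)$. Conversely, a nonzero kernel vector gives the eigenvalue $0$. So the model is conclusive exactly when there is no common zero.

\emph{Membership in a).}
A model is inconclusive exactly when there are $u\in\U$ and a witness to the failure of Def.~\ref{def:adm}. Failure of $\rho(S)\le1$ is witnessed by an eigenvector, and failure of (i) by a Jordan chain of length three. For the other conditions, the witness includes a basis in which $S=\lambda(I+N)\oplus S'$, with $|\lambda|=1$, $N$ as in (i), and $S'-\lambda I$ invertible. It also includes one of the following:
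\begin{itemize}
\item an eigenvector of $K$ with eigenvalue outside $(0,\infty)$, or a Jordan chain of $K$ of length two;
\item the inverse of $K$, and an eigenvector of $H$ whose eigenvalue has nonnegative real part;
\item a basis in which $K=\kappa I\oplus K'$, with $\kappa>0$ and $K'-\kappa I$ invertible, and such an eigenvector of $G_\kappa$.
\end{itemize}
With inverses and intermediate products as extra variables, each case is an existential sentence of polynomial size. There are $O(n^3)$ choices of block sizes, so inconclusiveness lies in $\exists\R$.

\emph{Proof of b).}
We use the encoding of cliques by biquadratic forms from \cite{LNQY}. Take a graph on $m$ vertices with adjacency matrix $(g_{ij})$ and clique number $\omega$, and an integer $2\le k\le m$. Define the symmetric matrix
\[
\Sigma(v)=(k-1)|v|^2I-k\,(g_{ij}v_iv_j)_{ij}.
\]
The Motzkin--Straus theorem \cite{MS} gives $\sum_{i,j}g_{ij}s_is_j\le(1-1/\omega)(\sum_is_i)^2$ for $s_i\ge0$. If $\omega\le k$, taking $s_i=|v_iw_i|$ and applying Cauchy--Schwarz gives $w^T\Sigma(v)w\ge0$ for all $v,w$. If instead $v_0$ is the indicator vector of a clique of size $k+1$, then
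\[
v_0^T\Sigma(v_0)v_0=(k-1)(k+1)^2-k^2(k+1)=-|v_0|^2,
\]
so $\Sigma(3v_0)$ has an eigenvalue at most $-9$.

Factor $\Sigma(v)=F_1(v)F_2(v)$ through the space of $m\times m$ matrices $Z$, using
\[
F_2(v)w=vw^T,\qquad (F_1(v)Z)_i=(k-1)\sum_jv_jZ_{ji}-k\,v_i\sum_jg_{ij}Z_{jj}.
\]
Both factors are linear in $v$. Take
\[
\Omega_0=-I,\qquad T(v)=\mat{0&-F_1(v)\\F_2(v)&0}.
\]
The nonzero eigenvalues of $T(v)$ are $\pm\sqrt{-\sigma}$, where $\sigma$ runs over the nonzero eigenvalues of $\Sigma(v)$.

If $\omega\le k$, all eigenvalues of every $A_u$ have real part $-1$. The model is conclusive, and the Jacobian $I+\eps A_{u_0}+O(\eps^2)$ gives the first alternative. If $\omega>k$, then $A_{(3v_0,0)}$ has a real eigenvalue at least $2$, and the realization constructed in Thm.~\ref{thm:main} gives the second. Deciding whether $\omega\le k$ is coNP-hard.
\end{proof}

\section{Application: Vertical Hopper with Pitch}
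\label{sec:app}

A coordinate that drifts freely during flight is reset by a shear. This is a Jordan block at the eigenvalue $1$, which \cite[Def.~1]{DBK} excludes. We treat a minimal model in which the shear also depends on the state.

\subsection{Pitching Hopper Model}

Let $z$ be the deviation of the hopping energy from its set point, and let $\phi$ be the body pitch. Stance lasts one unit of time, during which
\[
\ddot\phi=\eps\tau,\qquad \tau=-k\phi-b\dot\phi+\gamma z,\qquad \dot z=\eps(\delta\phi-wz).
\]
Here $k,b,w$ are feedback gains and $\gamma,\delta$ couple the two degrees of freedom. Flight conserves $z$ and $\dot\phi$, and has a smooth duration $T_f(z)>0$.

In the coordinates $q=\phi-\theta\dot\phi$ and $p=\dot\phi$, we have $\dot q=-\eps\theta\tau$ and $\dot p=\eps\tau$. The system then has the form \eqref{eq:sys}, with
\[
R(q,p,z)=\big(q+T(z)p,\ p,\ z\big),\quad T=1+T_f,\qquad
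\D\bar f=\mat{k/2&k/3+b/2&-\gamma/2\\-k&-k/2-b&\gamma\\\delta&\delta/2&-w}.
\]

\subsection{Testing the Pitching Hopper Model}

Here $\U=\{p=0\}$. For $u=(q_0,0,z_0)$, the term $Q(u,\cdot)$ changes only $W_{qp}$, which does not enter Def.~\ref{def:adm}. Replacing $p$ by $T(0)p$ puts $N$ in the required form and gives
\[
K=T(0)k,\qquad H=-w+\frac{\gamma\delta}k,\qquad G=-b-\frac{\gamma\delta}k.
\]
By Thm.~\ref{thm:main}, the model is conclusive if and only if
\begin{equation}
k>0\qquad\text{and}\qquad -b<\frac{\gamma\delta}k<w.
\end{equation}
In this range, for small $\eps$, a stable gait survives any smooth order-$\eps$ stance forcing that has zero mean in these coordinates. Outside it, Cor.~\ref{cor:none} supplies such a forcing that leaves no stable one-stride gait within $O(\eps)$.

\begin{remark}[A reset that no gains can compensate]
Suppose that touchdown also multiplies $p$ by $1+\eta z$, where $\eta\ne0$. The linearization of the averaged system does not change. However, $G$ becomes $-b-\gamma\delta/k+\eta z_0$, which is positive for some $z_0$. The model is therefore inconclusive for every choice of gains, and Cor.~\ref{cor:none} again applies. Zero-mean forcing can shift the hopping energy by $O(\eps)$, and the resulting amplification at touchdown can exceed the damping in stance.
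\end{remark}

\section{Conclusions and Future Work}
\label{sec:concl}

Thm.~\ref{thm:main} identifies the largest class of smooth single-mode models for which first-order hybrid averaging yields a unique and stable nearby orbit. Thm.~\ref{thm:hard} determines the cost of recognizing that class. We close with two examples and some open questions.

\subsubsection{Jordan blocks away from unity}

The hypotheses of \cite[Def.~1]{DBK} do not restrict Jordan blocks at $-1$. They are satisfied by
\[
\frac{dq}{d\theta}=\eps(-1+2\pi\cos2\pi\theta)\,q,\qquad
\frac{dp}{d\theta}=\eps(-p+8q\sin2\pi\theta),\qquad
R(q,p)=-(q+p,\ p).
\]
Here $\bar f(x)=-x$, and both averaged multipliers equal $-e^{-\eps}$. But $K=0$, so our test fails. Direct integration gives
\[
P_\eps=-e^{-\eps}\mat{1+s&1\\s&1},\qquad
s=8\eps\int_0^1e^{\eps\sin2\pi\theta}\sin2\pi\theta\,d\theta=4\eps^2+O(\eps^4).
\]
The true multipliers are $-(1+\eps)+O(\eps^2)$ and $-(1-3\eps)+O(\eps^2)$. The averaged system is stable, the original is unstable, and the $O(\eps^2)$ eigenvalue estimate of \cite[Thm.~1]{DBK} fails. This example does not affect the orthogonal resets used in the application there.

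\subsubsection{Size of the basin}

The conclusion of Thm.~\ref{thm:main} cannot be strengthened to give a basin of attraction independent of $\eps$. Take $\bar f(x)=-x$ on $\R^5$ and $R(x)=x+\Xi(x)$, where
\[
\Xi(x)=\big(x_2x_5,\ x_1^2-x_4x_5,\ x_2^2,\ 2x_1x_2-x_3x_5,\ 0\big)
\]
comes from the quadratic Markus--Yamabe counterexample of Cima et al.\ \cite{CEGHM}. Its Jacobian is nilpotent everywhere, so every $A_u$ has spectrum $\{-1\}$ and the model is conclusive.

In the realization $f=\bar f$, successive pre-reset states obey $y(l+1)=e^{-\eps}R(y(l))$. Let $r=(1,2,4,3,-1)$ and $m_j=(e^{(r_j+1)\eps}-1)/\eps$. The sequence $y_j(l)=\eps c_je^{r_j\eps l}$ is an orbit provided that $m_jc_j=\Xi_j(c)$ for all $j$. These equations are solved by
\[
c_1=\frac{m_1m_2m_4}{m_4-2m_1+m_1^2/m_3},\quad c_2=m_1c_1,\quad c_3=\frac{c_2^2}{m_3},\quad c_4=\frac{2c_1c_2-c_3}{m_4},\quad c_5=1.
\]
As $\eps\to0$, $c$ tends to $(30,60,720,720,1)$. An unbounded orbit therefore starts within $O(\eps)$ of the stable fixed point.

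\subsubsection{Other information and weaker conclusions}

Our lower bounds concern theorems that know only $\bar f$ and $R$. More can be said about a particular system once its drift $d=h(0,0)$ is computed. By the proof of Thm.~\ref{thm:main}, admissibility at a single solution of $\Gamma(u)=-\Pi^\perp d$ then gives a stable orbit. For resets outside the scope of Cor.~\ref{cor:none}, the unstable orbit we construct may coexist with a stable one. We leave open which of those models guarantee at least one stable orbit nearby, and what form the test takes at higher orders of averaging.

\appendices

\section{Calculation of the Eigenvalues in \eqref{eq:eigs}}
\label{app:eig}

We use the following fact \cite[Thm.~II.5.4]{Kato}. If $\nu$ is a semisimple eigenvalue of $Y_0$ with spectral projection $\Pi$, then the nearby eigenvalues of $Y_0+tY_1+o(t)$ are $\nu+tb+o(t)$, where $b$ runs over the eigenvalues of $\Pi Y_1|_{\ran\Pi}$.

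Under (ii), the matrix $Y_0$ in \eqref{eq:Y} has the eigenvectors $(K^{-1}L_{pz}z,0,z)$ for the eigenvalue $0$. For $\nu=\pm i\sqrt\kappa$ it has the eigenvectors $(v,\nu v,0)$, where $Kv=\kappa v$. Together these span the space, so $Y_0$ is diagonalizable. In the coordinates $z$ and $v$ on the eigenspaces, the spectral projections are
\[
(q,p,z)\mapsto z,\qquad (q,p,z)\mapsto\tfrac12\Lambda_\kappa\big(q+\nu^{-1}p+\nu^{-2}L_{pz}z\big).
\]
Indeed, each of these maps $\ell$ satisfies $\ell Y_0=\nu\ell$ for its eigenvalue $\nu$, and is the identity on the corresponding eigenspace.

Applying the first map to $Y_1(K^{-1}L_{pz}z,0,z)$ gives $Hz$. Applying the second to $Y_1(v,\nu v,0)=(L_{qq}v,\ \nu L_{pp}v,\ L_{zq}v)$, and using $\nu^2=-\kappa$, gives $\frac12G_\kappa v$. Multiplying the eigenvalues of $Y$ by $t$ yields \eqref{eq:eigs}.

\section{Calculation of the Logarithm in \eqref{eq:log}}
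\label{app:log}

Let $\Pi_\lambda(\eps)$ be the total spectral projection of $M(\eps)$ for the eigenvalues near $\lambda$, and put $\Theta(\eps)=\sum_\lambda\Pi_\lambda(\eps)\Pi_\lambda$. This matrix is smooth and real, $\Theta(0)=I$, and $\Theta^{-1}M\Theta$ preserves every $V_\lambda$. Differentiating $\Pi_\lambda(\eps)^2=\Pi_\lambda(\eps)$ gives $\Pi_\lambda\Theta'(0)\Pi_\lambda=\Pi_\lambda\Pi_\lambda'(0)\Pi_\lambda=0$. For $|\lambda|=1$, the block on $V_\lambda$ is therefore
\[
M_\lambda(\eps)=\lambda(I+N)(I+\eps W)+O(\eps^2).
\]
The principal logarithm of $\lambda^{-1}M_\lambda$ is smooth, is real when $\lambda=\pm1$, and gives \eqref{eq:log}.

The matrix $\widehat N$ is the product of $N$ and an invertible polynomial in $N$. Hence $\widehat N^2=0$ if and only if $N^2=0$. In that case $\widehat N=N$, and differentiating the exponential gives
\[
W=\int_0^1e^{-sN}Le^{sN}\,ds=L+\tfrac12(LN-NL)-\tfrac13NLN.
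\]
The correction is confined to row $q$ and column $p$. On the diagonal, $W_{qq}=L_{qq}-\frac12L_{pq}$ and $W_{pp}=L_{pp}+\frac12L_{pq}$. So $L$ and $W$ yield the same $K$, $H$ and $G_\kappa$.

\section{Calculation of the Remainder in \eqref{eq:h0}}
\label{app:flow}

For a field $f$ independent of $\eps$, two Picard iterations give
\[
h(x,0)=\int_0^1\D_xf(\theta,x)\int_0^\theta f(s,x)\,ds\,d\theta.
\]
For \eqref{eq:ripple}, the integrand is $(\D\bar f+\alpha\D g)(\theta\bar f+\hat\alpha g+\hat\beta e_1)$, where $\hat\alpha=(\cos4\pi\theta-\cos2\pi\theta)/\pi$ and $\hat\beta=\sin2\pi\theta$. The functions $\hat\alpha$, $\hat\beta$, $\theta\alpha$ and $\alpha\hat\alpha$ have integral $0$ over $[0,1]$, while $\alpha\hat\beta$ has integral $1$. What remains is $\frac12\D\bar f\,\bar f+\D g\,e_1$, and $\D g(x)e_1=d+Ex$.

\end{document}
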